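# PENALTY COEFFICIENTS VERSUS THE NUMBER OF PENALTY SHIFTS IN NONCONVEX PROGRAMMING WITHOUT THE FULL RANK POSTULATE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The paper determines how many global minimizations of an augmented Lagrangian function are needed to obtain a nearly feasible minimizer when the penalty coefficient is restricted. The problems are twice continuously differentiable, have bounded objective level sets, and have a unique global solution satisfying the Mangasarian–Fromovitz condition. No second-order condition is assumed. Let $d$ be the rank deficiency of the active constraint gradients. Suppose that some penalty shift gives the constraint violation $\varepsilon$ with the coefficient $\varepsilon^{-a}$, and that coefficients up to $\varepsilon^{-b}$ are allowed, $0<a<b<1$. For methods that learn about the problem only at the computed minimizers, the worst-case number of minimizations needed to reach the violation $2\varepsilon$ is $\varepsilon^{-\nu}$, up to logarithmic factors, where

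$$\nu=\max\Big\{\frac{(d-1)(1-b)}2,\ \frac{d\,(1+a-2b)}2\Big\}.$$

The lower bound holds for every such method, also a randomized one, on a fixed $C^\infty$ problem along a sequence of accuracies. The upper bound is attained by an algorithm that is given $a$, $b$ and $d$. If the Lagrange multiplier is unique, the classical shifted-increased penalty algorithm is shown to use the least possible coefficient, up to constants, in logarithmically many minimizations.

## 1. INTRODUCTION

A multiplier or shifted penalty method [6, 11, 15] has two costs. One is the number of unconstrained minimizations, called large iterations. The other is the size of the penalty coefficient, which determines how ill-conditioned these minimizations are. A pure penalty method reaches the violation $\varepsilon$ in one large iteration, with a coefficient of order $1/\varepsilon$. Shifts are introduced to lower this coefficient at the price of a few more iterations.

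Wierzbicki [16] uses a shifted-increased penalty algorithm as the robust first phase of his method for nonconvex problems. His analysis assumes second-order sufficient conditions and the full rank postulate, that is, linear independence of the active constraint gradients. He closes by asking how far this postulate can be weakened.

Later work answers the question when the solution is otherwise well behaved. The classical linear convergence with a bounded coefficient [1] holds locally, without any constraint qualification, under second-order sufficient conditions [5] and, for equality constraints, near noncritical multipliers [7]; see also [14]. In general, however, the augmented Lagrangian function need not have a saddle-point [13], and Dolgopolik [3] shows that multipliers and coefficients can both stay bounded only if the dual problem is solvable. It then remains to ask how fast the coefficient must grow with the accuracy, and how much work is needed to keep this growth low.

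Let $\rho^*(\varepsilon)$ be the least coefficient with which a perfectly chosen shift gives the violation $\varepsilon$, and suppose $\rho^*(\varepsilon)\le\varepsilon^{-a}$. For the problems and methods specified in Section 2, Theorems 1 and 2 give matching lower and upper bounds on the number of large iterations with coefficients up to $\varepsilon^{-b}$. If this number is to be polylogarithmic in $1/\varepsilon$, three cases result.

A. Under the full rank postulate, every $b>a$ suffices. By Theorem 3, the algorithm (23) of [16] even stays within a constant factor of $1+\rho^*(\varepsilon)$.

B. If the rank drops by one, then $b\ge(1+a)/2$ is necessary and sufficient. The coefficient must reach the geometric mean of the ideal value $\varepsilon^{-a}$ and the pure penalty value $\varepsilon^{-1}$.

C. If the rank drops by two or more, no $b<1$ suffices. In the worst case no shifting rule improves on the exponent of the pure penalty method, although good shifts exist.

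The closest lower bound known to the author is that of Kornowski and Shamir [8], who show that small subgradients of general convex Lipschitz functions cannot be found by a finite algorithm. Here the convex function is the negative dual function of a smooth problem, and the freedom to raise the coefficient makes the complexity finite. Two ideas are borrowed. Hiding a small perturbation among many possible positions is a standard device for lower bounds [10]. Lemma 4 adapts Dudley's approximation of convex bodies by polytopes [4].

## 2. PRELIMINARIES

### 2.1. The problem and its perturbations

Consider the problem

$$(1)\quad \text{minimize } f(x)\ \text{ subject to }\ g(x)\in K=\{z\in\mathbb R^m: z_i\le0,\ i\in I;\ z_i=0,\ i\in J\},$$

where $x\in\mathbb R^n$. The Euclidean norm is denoted by $|\cdot|$. Two assumptions are made throughout.

**(A1)** The functions $f,g$ are twice continuously differentiable, and the sets $\{x:f(x)\le\text{const}\}$ are bounded.

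**(A2)** The global solution $\hat x$ is unique and satisfies the Mangasarian–Fromovitz condition: the gradients of the equality constraints are independent, and some direction orthogonal to them strictly decreases all active inequality constraints.

For convenience, $f(\hat x)=0$. Equality constraints are counted as active. The *rank deficiency* $d$ is the dimension of

$$(2)\quad E=\Big\{y\in\mathbb R^m:\ \sum_i y_i\nabla g_i(\hat x)=0,\ \ y_i=0\text{ for inactive }i\Big\}.$$

Thus the full rank postulate means $d=0$.

Robinson's theorem [12] states that, under the Mangasarian–Fromovitz condition, there is a constant $c$ such that

$$(3)\quad \operatorname{dist}\big(x,\{x':g(x')-p\in K\}\big)\le c\operatorname{dist}(g(x)-p,K)$$

for $x$ near $\hat x$ and $p$ near $0$. The primal function is $v(p)=\min\{f(x):g(x)-p\in K\}$, with $\min\emptyset=+\infty$.

### 2.2. Augmented Lagrangian functions and violation vectors

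For $y\in\mathbb R^m$ and $\rho>0$, the augmented Lagrangian function is

$$(4)\quad \Lambda(y,\rho,x)=f(x)+\min\{\langle y,p\rangle+\tfrac\rho2|p|^2:\ g(x)-p\in K\},$$

and $y/\rho$ is the penalty shift. The minimizing $p$ is called the *violation vector*. Its components are $p_i=\max(g_i(x),-y_i/\rho)$ for $i\in I$ and $p_i=g_i(x)$ for $i\in J$. Its norm is the quantity tested in the stopping rule of [16, (23)].

A vector $p$ is called *optimal for* $(y,\rho)$ if it is the violation vector of a global minimizer $x$ of $\Lambda(y,\rho,\cdot)$. In that case $f(x)=v(p)$. Define

$$D(y,\rho)=-\min_x\Lambda(y,\rho,x),\qquad e(q;y,\rho)=v(q)+\langle y,q\rangle+\tfrac\rho2|q|^2+D(y,\rho).$$

The *excess* $e$ is nonnegative and vanishes exactly at optimal vectors. The function $D(\cdot,\rho)$ is convex. For $v(q)<\infty$,

$$(5)\quad e(q;y',\rho)-e(q;y,\rho)=D(y',\rho)-D(y,\rho)+\langle q,y'-y\rangle,$$

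so the negative of an optimal vector is a subgradient of $D(\cdot,\rho)$. If $p$ is optimal for $(y,s)$ and $r<s$, the inequality $e(p;y,s)\le e(q;y,s)$ can be written as

$$(6)\quad e(p;y,r)+\tfrac12(s-r)(|p|^2-|q|^2)\le e(q;y,r)\quad\text{for all }q.$$

In particular, increasing the coefficient at a fixed $y$ never increases the violation.

*Lemma 1. There exist $R,\delta>0$ with the following properties.*

*a) $v(p)\ge-R|p|$ for all $p$, and $v(p)\le R|p|$ for $|p|\le\delta$. Points attaining $v(p)$ tend to $\hat x$ as $p\to0$.*

*b) If $p$ is optimal for $(y,\rho)$, then $\rho|p|\le2(R+|y|)$.*

*c) If moreover $|p|\le\varepsilon\le\delta/2$ with $\varepsilon>0$, then $|y|\le3R+2\rho\varepsilon$.*

*Proof.* The upper bound in a) follows from (3) at $x=\hat x$. Compactness and the uniqueness of $\hat x$ then give the convergence. By (3), a point attaining $v(p)$ is within $c|p|$ of a feasible point, which gives the lower bound for small $p$. For other $p$ it holds because $f$ is bounded below. To obtain b), compare $p$ with $q=0$. To obtain c), compare it with $q=-2\varepsilon y/|y|$, which gives $-(R+|y|)\varepsilon\le2R\varepsilon-2\varepsilon|y|+2\rho\varepsilon^2$. ∎

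### 2.3. Shifting rules

Define

$$(7)\quad \rho^*(\varepsilon)=\inf\{\rho>0:\ \text{for some }y,\text{ a vector of norm}\le\varepsilon\text{ is optimal for }(y,\rho)\}.$$

By (6), every $\rho>\rho^*(\varepsilon)$ belongs to this set. Lemma 1b with $y=0$ gives the pure penalty bound $\rho^*(\varepsilon)\le2R/\varepsilon$.

A *shifting rule* receives $\varepsilon$ and chooses pairs $(y^k,\rho^k)$ successively, as measurable functions of earlier answers and possibly of random numbers. The answer in a large iteration is the result of an exact global minimization of $\Lambda(y^k,\rho^k,\cdot)$.

For the lower bound, the answer may include all global minimizers and all derivatives of $f,g$ at them, and the rule succeeds if any of these minimizers has a small enough violation. First-order, Newton, variable metric and cutting plane updates of multipliers are therefore covered. For the upper bounds, only the minimal value and one arbitrary optimal vector are used.

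For $0<a<b<1$ put

$$(8)\quad \nu=\max\{\tfrac12(d-1)(1-b),\ \tfrac12d(1+a-2b)\}\ \ge0.$$

## 3. A LOWER BOUND FOR ALL SHIFTING RULES

Fix $d\ge1$ and $0<a<b<1$ with $\nu>0$, and fix $C\ge1$.

### 3.1. Construction of the problems

The variables are $x=(\xi,t,u)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, and the problems have the form

$$(9)\quad\begin{aligned}&\text{minimize }\ \psi(\xi)+F(\xi)+H(\xi)u+\tfrac12u^2+\sum_{i=1}^d(t_i+\tfrac12t_i^2)\\&\text{subject to }\ G_i(\xi)-t_i\le0,\quad -G_i(\xi)-t_i\le0\quad(i=1,\dots,d),\qquad u=0.\end{aligned}$$

The multipliers are denoted by $y_{i+},y_{i-},y_u$. The functions $\psi,F,G$ will be even and $H$ will be odd.

Let $\mathbf e=(1,0,\dots,0)\in\mathbb R^d$. For $j\ge1$ and $\sigma\in\{-1,0,1\}$, take the closed ball with centre $2^{-3j-\sigma}\mathbf e$ and radius $2^{-3j-\sigma-2}$. These three balls and their images under $\xi\mapsto-\xi$ form *level* $j$. All balls are disjoint. Those with $\sigma=\pm1$ are called *visible*, and those with $\sigma=0$ are called *hidden*.

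In each ball use a translated and scaled coordinate $\zeta$ in which the ball is $|\zeta|\le2$, and call $|\zeta|\le1$ its *core*. Fix a $C^\infty$ function $\chi(\zeta)\in[0,1]$ that equals $1$ on the core and has support in $|\zeta|<2$. Fix an even $C^\infty$ function $\psi\ge0$, tending to infinity with $|\xi|$, whose zero set is the union of $\{0\}$ and all cores. It exists because this union is compact and symmetric.

Level $j$ is assigned an accuracy $\varepsilon=\varepsilon_j$ and the numbers

$$\eta=\varepsilon/5,\qquad r=\varepsilon^{-a},\qquad\bar\rho=\varepsilon^{-b}.$$

The index $j$ is omitted when one level is considered. The two terms of (8) require different parameters.

*Case I:* $\nu=(d-1)(1-b)/2$. Let $P$ be the orthogonal projection onto $\mathbf e^\perp$, and let $M=201dC$, $\beta=0$.

*Case II:* otherwise. Let $P$ be the identity, and let $M=3$, $\beta=11C\bar\rho\varepsilon$.

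Let $d'$ be the rank of $P$ and put $\Delta=\beta^2/r+13r\eta^2$. In both cases

$$(10)\quad \Delta/\eta+\bar\rho\eta=O(\varepsilon^{2\nu/d'}).$$

The vectors $\omega=\omega_j$ are chosen independently and uniformly in $\{\omega\in\operatorname{range}P:|\omega|\le\frac12,\ \omega_1\ge0\}$. On the balls of level $j$ in the half-space $\xi_1>0$, define

$$(11)\quad\begin{array}{llll}\sigma=\pm1:&G=\chi\eta(\sigma M\mathbf e+P\zeta),&F=\chi\eta(\tfrac12|P\zeta|^2-\tfrac14),&H=\chi\beta,\\[2pt]\sigma=0:&G=\chi\eta(3\mathbf e+\omega),&F=\chi\big(\eta(\tfrac12|\omega|^2-\tfrac14)-\Delta\big),&H=0.\end{array}$$

Extend these functions by parity, and by zero outside the balls.

The accuracies $\varepsilon_j\le\exp(-j^2)$ are chosen successively, independently of the $\omega_i$, and so small that:

- $\Delta\le\eta$, and the functions (11) and their derivatives up to order $j$ are bounded by $2^{-j}$;
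- $|F|+|G|\le\eta_i/100$ on level $j$ and $\beta_j\le\beta_i$, for all $i<j$;
- the finitely many estimates below that are said to hold for small $\varepsilon$ are valid.

Then $F,G,H$ are $C^\infty$, and they vanish at $0$ with all their derivatives.

On level $j$ one has $\|G\|_1\ge\chi\eta$ and $F\ge-\frac12\|G\|_1$. Hence

$$(12)\quad \Phi:=\psi+F+\|G\|_1\ \ge\ \psi+\tfrac12\|G\|_1\ \ge\ \psi+\tfrac12\chi\eta>0$$

there, while $\Phi=\psi$ outside the balls. At feasible points $t_i\ge|G_i|$, so $f\ge\Phi$. It follows that $\hat x=0$ is the unique solution. All $2d+1$ constraints are active at $\hat x$, their gradients have rank $d+1$, and increasing all $t_i$ gives the direction required in (A2). Every problem of the family thus satisfies (A1), (A2) and has rank deficiency $d$.

### 3.2. Minimizers of the augmented Lagrangian function

Let $x$ minimize $\Lambda(y,\rho,\cdot)$, with violation $|p|\le1$. The point $\xi=0$, $t_i=|p|$, $u=p_u$ shows that $f(x)=v(p)\le2d|p|$. On the other hand, $t_i\ge|G_i|-|p|$ and $|Hu|\le|p|$ at $x$. Therefore

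$$(13)\quad \Phi(\xi)\le4d\,|p|.$$

By (12) and (13), a minimizer with $\xi$ in a level $i<j$ has $|p|\ge\mu_j$, where $\mu_j>0$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$.

The variables $t$ and $u$ can be eliminated. Minimization in $u$ gives $u=p_u=-(y_u+H)/(1+\rho)$. Each inequality constraint contributes to $\Lambda$ a convex function of its value, with a $\rho$-Lipschitz derivative. The minimum over $t$ is therefore convex in $G$. Keeping $t$ at its optimal value for $G=0$ bounds this minimum from above by an affine function plus $\rho|G|^2$, with equality at $G=0$. By convexity, the same affine function bounds it from below. Hence, up to a constant, $\min_{t,u}\Lambda$ equals

$$(14)\quad W(\xi)=\psi+F+\langle z,G\rangle+Q(G)-\frac{2y_uH+H^2}{2(1+\rho)},\qquad0\le Q(G)\le\rho|G|^2,$$

where $z\in\mathbb R^d$ depends only on $(y,\rho)$.

*Lemma 2. Every problem of the family satisfies $\rho^*(\varepsilon_j)\le\varepsilon_j^{-a}$ for all $j$.*

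*Proof.* Take $\rho=r$, $y_u=0$ and $y_{i\pm}=(1\mp\omega_i)/2\ge\frac14$. Whenever $r|G|\le\frac14$, the optimal $t$ is zero and the inequality constraints have violations $\pm G_i$. In particular $z=-\omega$.

The objective is bounded below uniformly over the family, $y$ is bounded, and $\min\Lambda\le0$. Hence $|p|=O(r^{-1/2})<\mu_j$ for small $\varepsilon$, which excludes the levels $i<j$.

Put $V^0=-\eta(\frac14+3\omega_1+\frac12|\omega|^2)$, and observe that $M\omega_1=3\omega_1$ in both cases. On the visible balls of level $j$,
$$F+\langle z,G\rangle\ge\chi V^0\ge V^0.$$
On later levels and outside the balls, $F+\langle z,G\rangle\ge-\eta/4\ge V^0$. At all these points $W\ge V^0-\beta^2/r$.

On a hidden core of level $j$, however, $|G|\le3.5\eta$ and
$$W<V^0-\Delta+13r\eta^2=V^0-\beta^2/r.$$
Every minimizer therefore lies in a hidden ball of level $j$. For small $\varepsilon$ its violation vector is $(G,-G,0)$, whose norm is at most $3.5\sqrt2\,\eta<\varepsilon$. ∎

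*Lemma 3. There is a constant $c_1$, independent of $j$, with the following property. To each $(y,\rho)$ with $\rho\le\bar\rho$ there corresponds a point $\zeta^*\in\operatorname{range}P$, depending only on $(y,\rho)$, such that if*

$$(15)\quad |\omega-\zeta^*|>c_1\varepsilon^{\nu/d'},$$

*then every minimizer of $\Lambda(y,\rho,\cdot)$ lies outside the hidden balls of level $j$ and has $|p|>C\varepsilon$.*

*Proof.* Let $\zeta^*$ minimize $\frac12|\zeta|^2+\langle z,\zeta\rangle$ on the unit ball of $\operatorname{range}P$. Put

$$V=\eta\big(\tfrac12|\zeta^*|^2+\langle z,\zeta^*\rangle-\tfrac14-M|z_1|\big),\qquad S=\tfrac18+M|z_1|+\tfrac12|Pz|\ \ge\ \tfrac18(1+|z|).$$

Comparison with $\zeta=-Pz/(2|Pz|)$, or with $\zeta=0$ if $Pz=0$, gives $V\le-\eta S$.

Minimizers in earlier levels have $|p|\ge\mu_j>C\varepsilon$ for small $\varepsilon$. Consider any other minimizer; it has $|H|\le\beta$. By choosing $\sigma$ and then one of the two mirror images, one finds a point of a visible core with $F+\langle z,G\rangle=V$ and $y_uH=|y_u|\beta$. Comparing the values of (14) shows that the minimizer satisfies, for small $\varepsilon$,

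$$(16)\quad F+\langle z,G\rangle\le V+(M+1)^2\bar\rho\eta^2\le-\tfrac45\eta S.$$

On later levels and outside the balls, the left-hand side is at least $-\eta(1+|z|)/100$. So the minimizer lies in level $j$.

Suppose it lies in a hidden ball. The left-hand side of (16) is then $\chi h$, where, by strong convexity and $M\ge3$,

$$h=\eta\big(\tfrac12|\omega|^2+\langle z,\omega\rangle-\tfrac14+3z_1\big)-\Delta\ \ge\ V+\tfrac\eta2|\omega-\zeta^*|^2-\Delta.$$

Since $\chi h<0$, one has $h\le\chi h$. Thus $|\omega-\zeta^*|^2\le2\Delta/\eta+2(M+1)^2\bar\rho\eta$. By (10), this contradicts (15) for a suitable $c_1$.

The minimizer therefore lies in a visible ball. There

$$F+\langle z,G\rangle\ge-\chi\eta\big(\tfrac14+M|z_1|+2|Pz|\big)\ge-4\chi\eta S,$$

and (16) gives $\chi\ge\frac15$.

In Case I it follows that $\Phi\ge\frac12|G_1|\ge M\eta/10$. By (13), $|p|\ge\min\{1,M\varepsilon/(200d)\}>C\varepsilon$ for small $\varepsilon$.

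In Case II, the inequality $W(\xi)\le W(-\xi)$ gives $y_uH\ge0$. Hence
$$|p_u|\ge\frac{|H|}{1+\rho}\ge\frac{\beta}{10\bar\rho}>C\varepsilon.\qquad∎$$

### 3.3. The number of large iterations

*Theorem 1. Let $d\ge1$, $0<a<b<1$, $\nu>0$ and $C\ge1$. The problems (9) are $C^\infty$, have $n=m=2d+1$ and rank deficiency $d$, and satisfy (A1), (A2) and $\rho^*(\varepsilon_j)\le\varepsilon_j^{-a}$ for all $j$. Consider any shifting rule which, given $\varepsilon$, uses coefficients not exceeding $\varepsilon^{-b}$. Then:*

*a) For $\varepsilon=\varepsilon_j$ and a random problem of the family, the rule reaches a violation at most $C\varepsilon_j$ within $N$ large iterations with probability at most $cN\varepsilon_j^{\nu}$, where $c$ depends only on $d,a,b,C$.*

*b) There is one problem of the family on which, with probability one, the rule needs more than $\varepsilon_j^{-\nu}/\log(1/\varepsilon_j)$ large iterations for this purpose, for all sufficiently large $j$.*

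*Proof.* Fix the random numbers of the rule and all $\omega_i$ with $i\ne j$. Run the rule with simulated answers, obtained by minimizing $\Lambda$ over the points whose $\xi$ is not interior to a hidden ball of level $j$. The resulting pairs $(y^k,\rho^k)$, $k\le N$, do not depend on $\omega_j$.

For each of these pairs, (15) fails only if $\omega_j$ belongs to a $d'$-dimensional ball of radius $c_1\varepsilon_j^{\nu/d'}$. This event has probability at most $c\varepsilon_j^\nu$. If (15) holds for all $N$ pairs, then by Lemma 3 and induction on $k$ the true run coincides with the simulated one, and all its violations exceed $C\varepsilon_j$. This proves a).

For $N=\lfloor\varepsilon_j^{-\nu}/\log(1/\varepsilon_j)\rfloor$ the bound in a) is at most $c/j^2$. The Borel–Cantelli lemma and Fubini's theorem give b). ∎

## 4. A DOUBLE-SEARCH ALGORITHM

If a vector $q$ is optimal for $(y,\rho)$, then by (5) the point $y$ minimizes the tilted function $D(\cdot,\rho)+\langle q,\cdot\rangle$. The algorithm looks for such a point without knowing $q$. It uses the following subroutine, in which

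$$\lambda=\log(1/\varepsilon),\qquad Y=\{y\in\mathbb R^m:|y|\le\lambda\}.$$

*Lemma 4. Let $D$ be convex and $1$-Lipschitz on $Y$, let $\mathcal A\subset\mathbb R^m$ be an affine subspace of dimension $l$, and let $\tau\ge\varepsilon^2$. With $O\big(\lambda(1+\sqrt{\lambda\varepsilon/\tau})^l\big)$ evaluations of $D$ and a subgradient, one can compute a list of at most as many points of $Y$ with the following property. For every $q\in\mathcal A$ with $|q|\le2\varepsilon$, some point of the list minimizes $D+\langle q,\cdot\rangle$ on $Y$ up to $\tau$.*

*Proof.* Write $\mathcal A=q_0+U$ with $q_0\perp U$; it can be assumed that $|q_0|\le2\varepsilon$. Let $P_U$ be the orthogonal projection onto $U$, and put $\mu=\varepsilon/\lambda$, $h=\sqrt{\tau/\mu}$. Take an $h$-net of $\{z\in U:|z|\le3\lambda\}$ with at most $(1+6\lambda/h)^l$ points. For each point $z$ of the net, find $y_z\in Y$ that minimizes

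$$D(y)+\langle q_0,y\rangle+\tfrac\mu2|P_Uy-z|^2$$

up to $\tau/2$. After $k$ evaluations, the centre of gravity method leaves an error of at most $(1-\exp(-1))^{k/m}$ times the oscillation of the function [2, Theorem 2.1]. The oscillation is $O(\lambda)$, so $O(\lambda)$ evaluations suffice.

Let $q=q_0+w$ with $w\in U$, $|w|\le2\varepsilon$, and let $y^*$ minimize $D+\langle q,\cdot\rangle$ on $Y$. Choose $z$ within $h$ of $P_Uy^*-w/\mu$, and put $\bar y=P_U(y_z-y^*)$. Then

$$\tfrac\mu2|P_Uy_z-z|^2-\tfrac\mu2|P_Uy^*-z|^2\ \ge\ \langle w,\bar y\rangle-\mu h|\bar y|+\tfrac\mu2|\bar y|^2\ \ge\ \langle w,\bar y\rangle-\tfrac\tau2.$$

Hence $D(y_z)+\langle q,y_z\rangle\le D(y^*)+\langle q,y^*\rangle+\tau$. ∎

The data of the algorithm are $m,d,a,b,\varepsilon$. From now until the end of Section 5.1,

$$(17)\quad r=2\varepsilon^{-a},\qquad s=\tfrac12\varepsilon^{-b},\qquad\tau_1=\frac{s^2\varepsilon^2}{r\lambda},\qquad\tau_2=\frac{s\varepsilon^2}{\lambda}.$$

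To *test* a point $y$ means to minimize $\Lambda(y,2s,\cdot)$ and to stop if the violation is at most $2\varepsilon$.

Choose $O(\lambda^{m^2})$ subspaces of dimension $d$ in $\mathbb R^m$ whose orthogonal projections form a $(1/\lambda)$-net, in the operator norm, of all orthogonal projections of rank $d$. For each of these subspaces $E'$, perform two searches.

**A. First search.** Apply Lemma 4 to $D(\cdot,r)$ with $\mathcal A=E'$ and $\tau=\tau_1$. Test all points of the list.

**B. Second search** (omitted if $d=0$). Fix orthonormal coordinates in $E'$. A *grid hyperplane* is a hyperplane of $E'$ on which one coordinate equals $l\varepsilon/(7d)$, for an integer $l$ with $|l|\le14d$. For each grid hyperplane $\mathcal A$, apply Lemma 4 to $D(\cdot,s)$ with $\tau=\tau_2$. Test all points of the lists.

**Comments.** The first search is coarse and has dimension $d$; it corresponds to Case II of Section 3. The second is fine and has dimension $d-1$; it corresponds to Case I. By Lemma 1b, both $D(\cdot,r)$ and $D(\cdot,s)$ are $1$-Lipschitz on $Y$ for small $\varepsilon$, so the subroutine is applicable. Each evaluation is one large iteration. The algorithm serves to establish the exponent and is not proposed for computation.

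## 5. CONVERGENCE PROPERTIES OF THE ALGORITHMS

### 5.1. The double-search algorithm

The problem is fixed and $\varepsilon\to0$. All symbols $o(\cdot)$ are uniform in $y\in Y$ and in the choice of minimizers. Note that $\lambda=o(r)$ and $r=o(s)$.

Let $\Pi$ be the orthogonal projection onto $E^\perp$. Let $E'$ be a subspace used by the algorithm for which the projection $\Pi'$ onto $E'^\perp$ satisfies $\|\Pi'-\Pi\|\le1/\lambda$. The next lemma expresses the regularity of the constraints in the directions orthogonal to $E$.

*Lemma 5. Let $y\in Y$ and $\rho\in\{r,s\}$, and let $p$ be optimal for $(y,\rho)$.*

*a) If $\rho=s$, then $|\Pi'p|\le\frac4s\sqrt{r\,e(p;y,r)}+o(|p|)$.*

*b) For each $w\in E'^\perp$ with $|w|\le\varepsilon$ there is a vector $q$ such that*

$$\Pi'q=\Pi'p+w,\qquad q=p+w+o(|w|),\qquad e(q;y,\rho)\le4\rho|w|^2.$$

*Proof.* By Lemma 1, $|p|=O(\lambda/\rho)=o(1)$, and the corresponding minimizer $x$ tends to $\hat x$. By (2), $E^\perp$ is the sum of the range of $g'(\hat x)$ and the space of inactive coordinates. Hence there are linear maps $B_1,B_2$ with $g'(\hat x)B_1+B_2=\Pi$, where $B_2$ takes values in the inactive coordinates. For $h\in\mathbb R^m$ near zero, put

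$$T(h)=p+g(x+B_1h)-g(x)+B_2h.$$

Inactive constraints retain a positive slack, so $g(x+B_1h)-T(h)\in K$. Consequently, for $t\in\{r,s\}$,

$$\varphi_t(h):=f(x+B_1h)+\langle y,T(h)\rangle+\tfrac t2|T(h)|^2+D(y,t)\ \ge\ e(T(h);y,t)\ \ge\ 0,$$

and $\varphi_t(0)=e(p;y,t)$. For $h=o(1)$ one has $T(h)=o(1)$ and $T'(h)=\Pi+o(1)$. Since $|y|=o(t)$, the Hessian of $\varphi_t$ has norm at most $2t$ there. Moreover $\varphi_\rho(0)=0$, so $\nabla\varphi_\rho(0)=0$.

a) For $\rho=s$ it follows that $\nabla\varphi_r(0)=-(s-r)T'(0)^{\mathsf T}p$, which has norm $O(\lambda)=o(r)$. The step $h=-\nabla\varphi_r(0)/(2r)$ gives

$$0\le e(p;y,r)-\frac{(s-r)^2}{4r}\,|T'(0)^{\mathsf T}p|^2.$$

It remains to use $s-r\ge s/2$ and $T'(0)^{\mathsf T}=\Pi'+o(1)$.

b) On the ball $|h|\le2|w|$ of $E'^\perp$, the map $h\mapsto h-\Pi'(T(h)-p)+w$ has Lipschitz constant $o(1)$ and sends $0$ to $w$. It therefore has a fixed point $h=w+o(|w|)$. Take $q=T(h)$. Then $e(q;y,\rho)\le\varphi_\rho(h)\le\rho|h|^2$. ∎

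*Theorem 2. Let a problem with rank deficiency $d$ satisfy (A1), (A2), and let $0<a<b<1$. For every sufficiently small $\varepsilon$ with $\rho^*(\varepsilon)\le\varepsilon^{-a}$, the double-search algorithm reaches a violation at most $2\varepsilon$. It uses coefficients not exceeding $\varepsilon^{-b}$ and at most $\varepsilon^{-\nu}(\log(1/\varepsilon))^{c}$ large iterations, where $c$ depends only on $m$.*

*Proof.* By (17),
$$\sqrt{\lambda\varepsilon/\tau_1}=O(\lambda\varepsilon^{-(1+a-2b)/2}),\qquad\sqrt{\lambda\varepsilon/\tau_2}=O(\lambda\varepsilon^{-(1-b)/2}).$$
The two searches have dimensions $d$ and $d-1$, so the count follows from Lemma 4. It must be shown that some test succeeds.

*Step 1: the first search.* There is a point $y^0$ such that a vector $p^0$ with $|p^0|\le\varepsilon$ is optimal for $(y^0,r)$. By Lemma 1c, $y^0\in Y$. Lemma 5b with $w=-\Pi'p^0$ gives $q^0\in E'$ with $|q^0|\le2\varepsilon$ and $e(q^0;y^0,r)\le4r\varepsilon^2$. By (5) and Lemma 4, the first list contains a point $y^1$ with

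$$e(q^0;y^1,r)\le4r\varepsilon^2+\tau_1=o(s^2\varepsilon^2/r).$$

By convexity, this bound holds on the whole segment $[y^0,y^1]$. Let $y$ belong to the segment and let $p$ be optimal for $(y,s)$. Then (6) gives
$$e(p;y,r)\le e(q^0;y,r)+2s\varepsilon^2=o(s^2\varepsilon^2/r),$$
and Lemma 5a yields

$$(18)\quad |\Pi'p|=o(\varepsilon+|p|).$$

Suppose the test of $y^1$ fails. By (6), all vectors optimal for $(y^1,s)$ then have norm greater than $2\varepsilon$, while all those optimal for $(y^0,s)$ have norm at most $\varepsilon$. If $d=0$, then $\Pi'$ is the identity, and this contradicts (18). Assume therefore $d\ge1$.

*Step 2: a path of tilts in $E'$.* Divide the segment by points $y_0=y^0,y_1,\dots$, ending at $y^1$, at distances at most $\varepsilon^2$. Let $p_l$ be optimal for $(y_l,s)$, and let $i$ be the first index with $|p_i|>\frac32\varepsilon$. Choose $\theta\in[0,1]$ so that $\tilde p=(1-\theta)p_{i-1}+\theta p_i$ has norm $\frac32\varepsilon$. Then $\theta|p_i|\le3\varepsilon$. Hence (18) gives $|\Pi'\tilde p|=o(\varepsilon)$, and also $|\Pi'p_l|=o(\varepsilon)$ for $l<i$.

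For $l<i$, Lemma 5b with $w=-\Pi'p_l$ provides vectors

$$(19)\quad q_l\in E',\qquad q_l=p_l+o(\varepsilon),\qquad e(q_l;y_l,s)=o(s\varepsilon^2).$$

Next apply Lemma 5b to both $p_{i-1}$ and $p_i$, with the same $w=-\Pi'\tilde p$. The two resulting vectors have excess $o(s\varepsilon^2)$ at $y_{i-1}$ and $y_i$, respectively. Combining them with the weights $1-\theta$ and $\theta$ gives a vector $q_i=\tilde p+o(\varepsilon)$ in $E'$.

Say that $q$ *supports at* $y$ if $y$ minimizes $D(\cdot,s)+\langle q,\cdot\rangle$ up to $o(s\varepsilon^2)$. By (5), this holds when $e(q;y,s)=o(s\varepsilon^2)$, and it is preserved under convex combinations of the vectors $q$. Also by (5), passing to a neighbouring point of the subdivision changes each of the above excesses by at most $2\varepsilon^2=o(s\varepsilon^2)$. Thus, for $l<i$:

- both ends of the edge $[q_l,q_{l+1}]$ support at $y_l$;
- each end other than $q_i$ has excess $o(s\varepsilon^2)$ at $y_l$ and norm at most $(\frac32+o(1))\varepsilon$.

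Cut the path $q_0,\dots,q_i$ at the midpoint of its last edge. If the remaining path stayed within $\varepsilon/7$ of $q_0$, then $|q_i-q_0|\le3\varepsilon/7$. But $|q_i-q_0|\ge(\frac12-o(1))\varepsilon$. So some coordinate varies by more than $\varepsilon/(7d)$ along the remaining path, which must therefore meet a grid hyperplane at a point $q^*$ with $|q^*|\le2\varepsilon$.

*Step 3: the second search.* Let $q^*$ lie on the edge $[q_l,q_{l+1}]$. Because of the cut, it can be written as $q^*=\alpha q+(1-\alpha)q'$, where $q,q'$ are the ends of this edge, $q$ is not the end $q_i$, and $\alpha\ge\frac12$. The list for the grid hyperplane contains a point $y'$ such that the affine function

$$\Gamma(\cdot)=D(y',s)-D(y_l,s)+\langle\cdot,y'-y_l\rangle$$

satisfies $\Gamma(q^*)\le\tau_2$. Since $q'$ supports at $y_l$, one has $\Gamma(q')\ge-o(s\varepsilon^2)$. Hence $\Gamma(q)\le o(s\varepsilon^2)$, and (5) gives $e(q;y',s)=o(s\varepsilon^2)$. By (6), every vector $p$ optimal for $(y',2s)$ satisfies

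$$|p|^2\le|q|^2+\frac2s\,e(q;y',s)\le\big(\tfrac94+o(1)\big)\varepsilon^2.$$

The test of $y'$ succeeds. ∎

### 5.2. The shifted-increased penalty algorithm

In terms of multipliers, the algorithm (23) of [16], which goes back to [11, 15], is as follows. Choose $y^0$, $\rho^0>0$, a tolerance $\epsilon^0>0$, and numbers $\gamma\in(0,1)$, $\kappa>1$. In iteration $k$, compute a vector $p^k$ optimal for $(y^k,\rho^k)$, and stop if $|p^k|\le\varepsilon$. If $|p^k|\le\epsilon^k$, the iteration is *accepted*:

$$(20)\quad y^{k+1}=y^k+\rho^kp^k,\qquad\rho^{k+1}=\rho^k,\qquad\epsilon^{k+1}=\gamma|p^k|.$$

Otherwise the coefficient is multiplied by $\kappa$ and nothing else is changed.

*Lemma 6. Let (A1), (A2) hold, let the Lagrange multiplier vector $\hat y$ at $\hat x$ be unique, and let $\rho_0>0$. There are $L,\delta>0$ and $A\ge1$ such that*

$$(21)\quad v(q)\le-\langle\hat y,q\rangle+\tfrac L2|q|^2\quad\text{for }|q|\le\delta,$$

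*and such that every $p$ optimal for $(y,\rho)$, with $\rho\ge\rho_0$ and $|p|\le\delta$, satisfies*

$$(22)\quad |y-\hat y|\le A\rho|p|,\qquad D(y,\rho)\le A\rho|p|^2.$$

*Proof.* By [9], uniqueness of $\hat y$ is equivalent to the Mangasarian–Fromovitz condition for the tightened system, in which inequalities with $\hat y_i>0$ are treated as equalities. Apply (3) to this system, perturbed by $q$. It has a solution within $c|q|$ of $\hat x$, and Taylor expansion of $f+\langle\hat y,g\rangle$ gives (21). Taking $q$ of norm $t$ opposite to $y-\hat y$ then yields

$$(23)\quad D(y,\rho)\ge t|y-\hat y|-\tfrac12(\rho+L)t^2\qquad\text{for }0\le t\le\delta.$$

Let $x$ be a minimizer with violation $p$, and put $y^+=y+\rho p$. Then $\nabla f(x)+g'(x)^{\mathsf T}y^+=0$, $y_i^+\ge0$ for $i\in I$, and $g_i(x)=p_i$ whenever $y_i^+\ne0$. As $p\to0$, the point $x$ tends to $\hat x$. The vector $y^+$ stays bounded by (A2), and so it tends to $\hat y$ by uniqueness.

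For small $p$, the point $x$ therefore violates the tightened system by at most $|p|$. This system has a solution $x'$ with $|x'-x|\le c|p|$. One has $\langle\hat y,g(x')\rangle=0$, and $g_i(x')=O(|p|)$ whenever $y_i^+\ne\hat y_i$. Taylor expansion of $f+\langle y^+,g\rangle$ at $x$ gives

$$0\le f(x')\le f(x)+\langle y^+,p\rangle+O\big(|p|^2+|y^+-\hat y|\,|p|\big).$$

Since $D(y,\rho)=-f(x)-\langle y^+,p\rangle+\frac\rho2|p|^2$, it follows that

$$D(y,\rho)\le c_2\big(\rho|p|^2+|y-\hat y|\,|p|\big).$$

For small $p\ne0$, combine this with (23) at $t=(c_2+1)|p|$ to obtain both inequalities in (22). For $p=0$ one has $D=0$, and (23) gives $y=\hat y$. Finally, decrease $\delta$ if necessary. ∎

*Theorem 3. Let (A1), (A2) hold and let the multiplier vector be unique, as it is under the full rank postulate. There is a constant $c$, depending only on the problem and on $y^0,\rho^0,\epsilon^0,\gamma,\kappa$, with the following property. For every $\varepsilon\in(0,\frac12)$, the shifted-increased penalty algorithm stops within $c\log(1/\varepsilon)$ large iterations, and its coefficients do not exceed $c(1+\rho^*(\varepsilon))$.*

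No rule can stop with a coefficient below $\rho^*(\varepsilon)$. The algorithm attains this order without being given any information about $\rho^*$.

*Proof.* Use Lemma 6 with $\rho_0=\min(1,\rho^0)$, and put $\delta_1=\delta/(A+1)$. Until the first accepted iteration with $|p^k|\le\delta_1$, the tolerances are bounded away from zero and the number of accepted iterations is bounded. By Lemma 1b and induction over the accepted iterations, this initial stage has bounded length and bounded coefficients. It remains to consider $\varepsilon<\delta_1$.

Put $r=1+\rho^*(\varepsilon)$. By (22), there is $\bar y$ with $|\bar y-\hat y|\le Ar\varepsilon$ and $D(\bar y,r)\le Ar\varepsilon^2$. The inequality $e(q;\bar y,r)\ge0$ then gives

$$v(q)+\langle\hat y,q\rangle\ge-Ar(\varepsilon+|q|)^2\quad\text{for all }q.$$

Let $p$ be optimal for $(y,\rho)$, and suppose $w=(y-\hat y)/\rho$ satisfies $|w|\le\delta$. Comparing $p$ with $q=-w$ and using (21), one obtains

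$$\rho|w+p|^2\le L|w|^2+2Ar(\varepsilon+|p|)^2.$$

Set $\sigma=\gamma/(3A+8)$ and $\rho_1=(L+2A)r/\sigma^2$. For $\rho\ge\rho_1$ it follows that

$$(24)\quad |w+p|\le\sigma(|w|+|p|+\varepsilon),\qquad\text{and hence}\qquad|p|\le3|w|+2\sigma\varepsilon.$$

Consider an accepted iteration with coefficient $\rho'$ and violation $\varepsilon<|p'|\le\delta_1$. By (22), its vector $w'$ has norm at most $A|p'|$. The updated multiplier therefore satisfies $|y-\hat y|\le(A+1)\rho'|p'|$, so $|w|\le\delta$ up to the next acceptance.

If $\rho'\ge\rho_1$, the first part of (24) shows that the new vector $w=w'+p'$ has norm at most $\sigma(A+2)|p'|$. The second part bounds the next violation by $\sigma(3A+8)|p'|=\gamma|p'|$. So the next iteration is accepted.

If $\rho'<\rho_1$, acceptance occurs at the latest when $\rho\ge(A+1)\rho_1/\sigma$. Indeed, then $|w|\le\sigma|p'|$ and $|p|\le5\sigma|p'|\le\gamma|p'|$.

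Thus, after the initial stage, the coefficient is never raised above $\kappa(A+1)\rho_1/\sigma=O(r)$. There are $O(\log(1/\varepsilon))$ accepted iterations. Since $r\le1+2R/\varepsilon$, there are also only $O(\log(1/\varepsilon))$ increases. ∎

## 6. CONCLUSIONS

Under (A1), (A2) and exact global minimization, the role of the full rank postulate in penalty shifting is measured by the exponent (8). The postulate can be replaced by uniqueness of the multiplier at no cost, and the coefficients of the shifted-increased algorithm are then optimal up to constants. It cannot be replaced by the Mangasarian–Fromovitz condition alone, whatever shifting rule is used. With polylogarithmically many large iterations, one unit of rank deficiency raises the worst-case coefficient from $\varepsilon^{-a}$ to $\varepsilon^{-(1+a)/2}$, and two units raise it to $\varepsilon^{-1+o(1)}$.

The lower bound has two limitations. It does not cover methods that evaluate $f$ and $g$ away from minimizers of $\Lambda$, such as the second phase in [16]. Also, the problems (9) are infinitely flat in $\xi$ at the solution, and their good shifts are guaranteed only along a sparse sequence of accuracies. The exponent for a fixed problem with analytic data is not determined here.
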